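# Maximum Approximated Likelihood Estimation with Accept–Reject Integrands: The Optimal Number of Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth integrands, good quadrature rules make approximated likelihood estimators efficient with very few nodes per observation. We determine how much any rule can achieve for the accept–reject integrand of regular probit-type choice models with bounded covariates. With $n$ observations and on average $R$ nodes per observation, the estimation error is at least of order $\max\{n^{-1/2},(nR)^{-1/3}\}$ for most parameter values. Unless $R/\sqrt n\to\infty$, the efficient normal limit fails at almost every parameter value. These bounds cover arbitrary nodes and signed weights, which may depend on the covariates, and any per-observation criterion in place of the logarithm, provided that ties are broken without reference to the outcomes. Conversely, suppose that the latent equations contain regressors with a smooth joint density. Then, in every dimension $d$ of integration, one positive rule shared by all observations gives efficiency whenever $R/\sqrt n\to\infty$, and attains the error bound whenever $R\ge n^{d/(2d+1)}$.

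## 1 Introduction

Let $z_i=(y_i,\xi_i)$, $i=1,\dots,n$, be an i.i.d. sample of discrete outcomes and covariates. The maximum likelihood estimator of $\theta\in\Theta\subset\mathbb R^p$ maximizes

$$L_n(\theta)=\frac1n\sum_{i=1}^n\log f(z_i,\theta),\qquad f(z,\theta)=\int_{\mathbb R^d}\varphi(v,z,\theta)\,\omega(v)\,dv. \tag{1.1}$$

If the integral has no closed form, $f$ can be replaced by

$$\tilde f(z,\theta)=\sum_{j=1}^R w_j\,\varphi(v_j,z,\theta). \tag{1.2}$$

The resulting maximizer is the *maximum approximated likelihood* (MAL) estimator of Griebel, Heiss, Oettershagen and Weiser (2019), GHOW hereafter. A link function $R=R(n)$ fixes the number of nodes, so that one evaluation of the objective function costs $nR$ evaluations of $\varphi$.

GHOW give conditions under which the MAL estimator is efficient, meaning that $\sqrt n(\hat\theta-\theta)$ has the limit $N(0,\mathcal I(\theta)^{-1})$. The main one is that the uniform error of $\tilde f$ and of its gradient is $o(n^{-1/2})$. The cost then falls from about $n^2$ for Monte Carlo to about $n^{3/2}$ for quasi-Monte Carlo, and to $n\log n$ for exponentially convergent rules.

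Their Section 6 also examines, numerically, the *accept–reject* integrand. Here $\varphi$ is the indicator that the outcome simulated from $v$ equals the observed one. This is the frequency simulator of Lerman and Manski (1981), which requires only that the model can be simulated. In the experiment, deterministic rules still beat Monte Carlo, but Gaussian quadrature loses its lead. The theory of GHOW does not apply, since $\tilde f$ is a step function of $\theta$.

For random draws, a good deal is known. With fresh draws for each observation, the classical sufficient condition is $R/\sqrt n\to\infty$ (Lee, 1995). The work closest to ours is Lee and Song (2015), who transform the simulated frequencies to remove the bias. They obtain cube-root asymptotics for fixed $R$ and efficiency when $R$ grows fast enough. With common draws, which GHOW call identical sampling, the simulation error has order $R^{-1/2}$, so efficiency calls for $R/n\to\infty$; see Lee (1992) and, for nonsmooth simulators, Armstrong et al. (2015). Ackerberg et al. (2009), Kristensen and Salanié (2017) and Ogden (2017) treat general approximations. Lower bounds are available for the integration error, e.g. in Goda et al. (2024) and Stringer and Bilodeau (2022). They do not transfer to the estimator, because integration errors can cancel across observations. We know of no earlier lower bound for the estimator that holds for all rules.

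This paper proves such a bound for regular probit-type models with bounded covariates. Put

$$\delta_n=\max\{n^{-1/2},(nR)^{-1/3}\}.$$

Theorem 6 shows that no rule achieves an error of smaller order than $\delta_n$, or is efficient without $R/\sqrt n\to\infty$, except on a null set of parameters. Nodes may be tailored to the covariates, weights may be negative, and the logarithm may be replaced by any other criterion, as long as ties are broken without using the outcomes. The reason is that a move of length $\tau$ in $\theta$ changes only about $nR\tau$ likelihood contributions. These observations cannot detect the move unless $nR\tau^3$ is at least of order one.

Theorem 8 shows that the threshold $\sqrt n$ is attained under identical sampling in every dimension, if the model contains regressors with a smooth density. One would not expect this from uniform error bounds. For equal weights on a cube, the worst-case error over half-spaces is at least of order $R^{-1/2-1/(2d)}$ (Alexander, 1990), which suggests that $n^{d/(d+1)}$ nodes are needed.

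Section 2 treats general piecewise constant objective functions. Section 3 derives the lower bounds for accept–reject integrands, and Section 4 constructs the matching rule. Section 5 gives examples, two of which attain $\delta_n$ even for fixed $R$. The estimates for the rule are proved in the Appendix.

## 2 Asymptotic theory with piecewise constant objective functions

The outcome $y$ lies in a finite set $\mathcal Y$, the law of $\xi$ does not depend on $\theta$, and $f(z,\theta)$ is the probability of $y$ given $\xi$. We call the model *regular* if

- (R1) $\Theta$ is compact and convex with nonempty interior;
- (R2) $f\ge\bar\delta>0$, and the derivatives of $f$ in $\theta$ up to order three are uniformly bounded;
- (R3) $\theta$ is identified, and the Fisher information $\mathcal I(\theta)$ is nonsingular on $\Theta$.

Regularity is assumed throughout, as is measurability of the quantities that occur. The letters $c,C$ denote positive constants that do not depend on $n$ or $R$. We write $\mathcal B(\theta,\tau)$ for the closed ball intersected with $\Theta$, and $\hat\theta$ for the estimator under discussion.

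We use the following standard consequences of regularity. For every $\xi$, the Kullback–Leibler divergence between the outcome distributions at $\theta$ and $\theta'$ is at most $C\|\theta-\theta'\|^2$. Under the true parameter $\theta_0$,

$$E\log\frac{f(z,\theta)}{f(z,\theta_0)}\le-c\|\theta-\theta_0\|^2,\qquad E\sum_{k\in\mathcal Y}\big(f(k,\xi,\theta)-f(k,\xi,\theta_0)\big)^2\ge c\|\theta-\theta_0\|^2. \tag{2.1}$$

If $\theta_0$ is interior, let $\mathcal I=\mathcal I(\theta_0)$ and $Z_n=\mathcal I^{-1}n^{-1/2}\sum_i\nabla_\theta\log f(z_i,\theta_0)$. Then, uniformly for bounded $h$,

$$n\big(L_n(\theta_0+h/\sqrt n)-L_n(\theta_0)\big)=h^\top\mathcal IZ_n-\tfrac12h^\top\mathcal Ih+o_p(1). \tag{2.2}$$

### 2.1 Lower bounds

Let $\mathcal F_n$ be generated by $\xi_1,\dots,\xi_n$ and by any external randomization. Consider

$$\tilde Q_n(\theta)=\frac1n\sum_{i=1}^nq_i(y_i,\theta),$$

where the functions $q_i:\mathcal Y\times\Theta\to[-\infty,\infty)$ are $\mathcal F_n$-measurable.

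We formalize tie-breaking as follows. The estimator $\hat\theta$ is the first maximizer of $\tilde Q_n$ in a finite, ordered, $\mathcal F_n$-measurable list of candidates. For step functions, a list with one point in each cell yields a global maximizer. If the maximum is $-\infty$, the estimator is undefined and its error counts as infinite. Some restriction on ties is needed, since otherwise one could select the exact ML estimator from a constant objective function.

Observation $i$ is *active* on a ball if $q_i(y,\cdot)$ is nonconstant there for some $y\in\mathcal Y$. Let $N(\theta,\tau)$ be the number of observations active on $\mathcal B(\theta,\tau)$. The active set is $\mathcal F_n$-measurable, so its law does not depend on the true parameter.

**Lemma 1.** *For each ball $\mathcal B$ there is a statistic $T$, depending only on $\mathcal F_n$ and on the outcomes of the observations active on $\mathcal B$, such that $\hat\theta\in\mathcal B$ implies $\hat\theta=T$.*

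*Proof.* Let $T$ be the first maximizer of the sum of the active terms among the candidates in $\mathcal B$, or the center if there are none. The other terms are constant on $\mathcal B$. If $\hat\theta\in\mathcal B$, they are finite there, and so they do not affect the comparison of candidates. ∎

The lower bounds need only one property of the objective function: for some $R=R(n)\ge1$,

$$\int_\Theta E\,N(\theta,\tau)\,d\theta\le A\,nR\,\tau\qquad\text{for all }\tau>0. \tag{2.3}$$

**Theorem 2.** *Assume (2.3). Then, for all $n$ and all $\gamma\in(0,1]$,*

$$\int_\Theta P_\theta\big(\|\hat\theta-\theta\|\le\gamma\delta_n\big)\,d\theta\le C\sqrt\gamma, \tag{2.4}$$

*where $C$ depends only on the model and on $A$. In particular, the set of $\theta$ at which $\hat\theta-\theta=o_p(\delta_n)$ has Lebesgue measure zero.*

*Proof.* Put $\varepsilon=\gamma\delta_n$ and $\tau=\sqrt\gamma\,\delta_n$, so that $\varepsilon\le\tau\le1$. Let $g(\theta)$ be the integrand in (2.4). Fix $\theta$ and take $T$ from Lemma 1 for $\mathcal B(\theta,2\tau)$.

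For $\theta'\in\mathcal B(\theta,\tau)$, compare the joint laws of $\mathcal F_n$ and the active outcomes under $\theta$ and $\theta'$. Their Kullback–Leibler divergence is at most $C\tau^2EN(\theta,2\tau)$. Lemma 1 and Pinsker's inequality give

$$g(\theta')\le P_{\theta'}(\|T-\theta'\|\le\varepsilon)\le P_\theta(\|T-\theta'\|\le\varepsilon)+C\tau\sqrt{EN(\theta,2\tau)}.$$

Integrating over $\theta'$ yields

$$\int_{\mathcal B(\theta,\tau)}g\le C\varepsilon^p+C\tau^{p+1}\sqrt{EN(\theta,2\tau)}.$$

Now integrate over $\theta$. By (R1), every $\mathcal B(\theta',\tau)$ has volume at least $c\tau^p$. Using the Cauchy–Schwarz inequality, (2.3) and $N\le n$, we obtain

$$\int_\Theta g\le C(\varepsilon/\tau)^p+C\min\{n\tau^2,nR\tau^3\}^{1/2}\le C\sqrt\gamma.$$

The last assertion follows from Fatou's lemma on letting $\gamma\to0$. ∎

Theorem 2 leaves open whether a large constant multiple of $\sqrt n$ nodes could give efficiency. The next result excludes this.

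**Theorem 3.** *Assume that (i) condition (2.3) holds with $A$ independent of $n$; (ii) $\liminf R(n)/\sqrt n<\infty$. Then the set $S$ of all $\theta$ for which $\sqrt n(\hat\theta-\theta)\to N(0,\mathcal I(\theta)^{-1})$ in distribution under $P_\theta$ has Lebesgue measure zero.*

*Proof.* Suppose that $S$ has positive measure, and pass to a subsequence with $R\le C\sqrt n$.

*Step 1.* We show that, along a further subsequence and for almost every $\theta\in S$,

$$\sqrt n(\hat\theta-\theta)=Z_n+o_p(1)\quad\text{under }P_\theta. \tag{2.5}$$

The argument is that of the almost-everywhere convolution theorem (van der Vaart, 1998, Chapter 8). Let $\chi_n(\theta,t)=E_\theta\exp(\mathrm it^\top\sqrt n(\hat\theta-\theta))$, where the exponential is read as zero if $\hat\theta$ is undefined, and set $\chi_n=0$ outside $\Theta$. On $S$ it converges to the continuous function $\chi(\theta,t)=\exp(-t^\top\mathcal I(\theta)^{-1}t/2)$. By dominated convergence and continuity of translation in $L^1$,

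$$\int_S|\chi_n(\theta+h/\sqrt n,t)-\chi(\theta,t)|\,d\theta\to0.$$

Along a diagonal subsequence, the integrand therefore tends to zero for almost every $\theta\in S$ and all rational $h,t$.

Fix such a $\theta$ in the interior of $\Theta$, and let $(X,Z)$ be a weak limit point of $(\sqrt n(\hat\theta-\theta),Z_n)$ under $P_\theta$. By (2.2) and Le Cam's third lemma,

$$E\exp\big(\mathrm it^\top(X-h)+h^\top\mathcal IZ-\tfrac12h^\top\mathcal Ih\big)=\chi(\theta,t).$$

Both sides are continuous in $t$ and entire in $h$, so we may take $h=-\mathrm i\,\mathcal I^{-1}t$. This gives $E\exp(\mathrm it^\top(X-Z))=1$ for all $t$. Hence $X=Z$, which proves (2.5).

*Step 2.* Put $\alpha_n(\theta,r)=EN(\theta,r/\sqrt n)/n$. By (2.3), $\int_\Theta\alpha_n(\theta,r)\,d\theta\le Cr$. Two applications of Fatou's lemma show that

$$\liminf_{k\to\infty}\ \liminf_n\ \alpha_n(\theta,1/k)=0\quad\text{for almost every }\theta.$$

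Fix an interior $\theta$ with this property and with (2.5).

Let $\zeta_i$ be the first coordinate of $\mathcal I^{-1}\nabla_\theta\log f(z_i,\theta)$. Given $\mathcal F_n$, these variables are independent and centered. Also $|\zeta_i|\le M$ for some constant $M$, and $\sigma^2=E\zeta_i^2>0$. Choose $r>0$ and a further subsequence with $\alpha_n(\theta,r)\le\sigma^2/(8M^2)$, and put $\mathcal B=\mathcal B(\theta,r/\sqrt n)$.

Let $G_n\in\mathcal F_n$ be the event that the conditional variances of the $\zeta_i$ that are inactive on $\mathcal B$ sum to at least $n\sigma^2/2$. By Markov's inequality, the active ones contribute at most $n\sigma^2/4$ with probability at least $1/2$. The law of large numbers thus gives $\liminf P(G_n)\ge1/2$.

*Step 3.* Take $T$ from Lemma 1 for $\mathcal B$, and condition on $\mathcal F_n$ and the active outcomes. Then $T$ is fixed, while on $G_n$ the first coordinate of $Z_n$ contains a sum of independent bounded terms with variance at least $\sigma^2/2$. The Berry–Esseen theorem gives, for every $\varepsilon>0$,

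$$P_\theta\big(G_n,\ \|\sqrt n(T-\theta)-Z_n\|\le\varepsilon\big)\le C\varepsilon+Cn^{-1/2}. \tag{2.6}$$

On the other hand, the central limit theorem given $\mathcal F_n$ shows that

$$\liminf P_\theta(G_n,\ \|Z_n\|\le r/2)\ge\tfrac12P(\|Z\|\le r/2)>0.$$

On this event, apart from probability $o(1)$, (2.5) implies $\hat\theta\in\mathcal B$. Then $\hat\theta=T$, and the event in (2.6) occurs. For small $\varepsilon$ this is a contradiction. ∎

### 2.2 Upper bounds

We recall Corollary 19.35 and a special case of Theorem 19.28 of van der Vaart (1998). Let $\mathbb G_n$ be the empirical process and let

$$\mathcal J(s,\mathcal G)=\int_0^s\sqrt{1+\log N_{[\,]}(\varepsilon,\mathcal G,L_2)}\,d\varepsilon$$

be the bracketing integral of a class $\mathcal G$.

**Lemma 4.** *(a) If $\mathcal G$ has envelope $G$, then $E\sup_{g\in\mathcal G}|\mathbb G_ng|\le C\mathcal J(\|G\|_2,\mathcal G)$.*

*(b) Let $\mathcal G_n=\{g_{n,h}:\|h\|\le H\}$ have envelopes $G_n$. Assume that (i) $EG_n^2=O(1)$ and $\sup G_n=o(\sqrt n)$; (ii) $\mathcal J(s_n,\mathcal G_n)\to0$ whenever $s_n\downarrow0$; (iii) $\sup_hEg_{n,h}^2\to0$. Then $\sup_h|\mathbb G_ng_{n,h}|=o_p(1)$.*

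The following theorem adapts the methods of Kim and Pollard (1990) and Seo and Otsu (2018). In it, $z_i$ may be augmented by i.i.d. simulation draws.

**Theorem 5.** *Let $\hat\theta$ be any maximizer of $n^{-1}\sum_iq_n(z_i,\theta)$ over $\Theta$, where $q_n$ is finite. Assume that, for large $n$, all $\theta\in\Theta$ and all $\varepsilon>0$,*

*(i) $E\sup_{\theta'\in\mathcal B(\theta,\varepsilon)}|q_n(z,\theta')-q_n(z,\theta)|^2\le C(\varepsilon^2+\varepsilon/R)$;*

*(ii) $E[q_n(z,\theta)-q_n(z,\theta_0)]\le-c\|\theta-\theta_0\|^2+C\delta_n^2$.*

*Then $\hat\theta-\theta_0=O_p(\delta_n)$. Assume also that $\theta_0$ is interior, that $R/\sqrt n\to\infty$, and that $\ell_\theta=q_n(z,\theta)-\log f(z,\theta)$ satisfies*

*(iii) $\sup_{z,\theta}|\ell_\theta|\to0$;*

*(iv) $|E(\ell_\theta-\ell_{\theta_0})|+E(\ell_\theta-\ell_{\theta_0})^2=o(1/n)$, uniformly on $\mathcal B(\theta_0,H/\sqrt n)$ for every $H$.*

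*Then $\sqrt n(\hat\theta-\theta_0)=Z_n+o_p(1)$, so $\hat\theta$ is efficient.*

*Proof.* Put $s(\varepsilon)=\varepsilon+\sqrt{\varepsilon/R}$. For $0<t\le1$, the set $\mathcal B(\theta_0,\varepsilon)$ is covered by $(3/t^2)^p$ balls of radius $t^2\varepsilon$. By (i), each of them gives a bracket of size at most $Cs(t^2\varepsilon)\le Cts(\varepsilon)$. Lemma 4(a) yields

$$E\sup_{\theta\in\mathcal B(\theta_0,\varepsilon)}\big|\mathbb G_n\big(q_n(\cdot,\theta)-q_n(\cdot,\theta_0)\big)\big|\le Cs(\varepsilon).$$

Note that $s(\delta_n)\le2\sqrt n\,\delta_n^2$. For large $M$, condition (ii) and Markov's inequality bound the probability of $2^kM\delta_n\le\|\hat\theta-\theta_0\|<2^{k+1}M\delta_n$ by

$$\frac{Cs(2^{k+1}M\delta_n)}{\sqrt n\,(2^kM\delta_n)^2}\le\frac C{2^kM}.$$

Summation over $k\ge0$ proves the rate.

For the second part, put $g_{n,h}=\sqrt n(\ell_{\theta_0+h/\sqrt n}-\ell_{\theta_0})$. By (i) and (R2),

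$$E\sup_{\|h'-h\|\le\varepsilon}|g_{n,h'}-g_{n,h}|^2\le C(\varepsilon^2+\varepsilon).$$

Together with (iii) and (iv), this verifies the conditions of Lemma 4(b). The mean of $\sqrt n\,g_{n,h}$ tends to zero uniformly by (iv). Hence (2.2) also holds for the approximated objective function. Since $\hat h=\sqrt n(\hat\theta-\theta_0)=O_p(1)$, comparing its values at $\hat h$ and $Z_n$ gives $(\hat h-Z_n)^\top\mathcal I(\hat h-Z_n)\le o_p(1)$. ∎

## 3 Maximum approximated likelihood with accept–reject integrands

Let $\xi=(a,x)$ with $a\in\mathbb R^J$, and let $v$ be independent of $\xi$ with standard normal density $\omega$ on $\mathbb R^d$. The outcome is

$$y=Y\big(u(v,\xi,\theta)\big),\qquad u(v,\xi,\theta)=a+b(x,\theta)+B(x,\theta)v\in\mathbb R^J. \tag{3.1}$$

Here $\mathbb R^J$ is covered by cones $\{u:D_yu\le0\}$, $y\in\mathcal Y$, with invertible matrices $D_y$ and disjoint interiors. The value $Y(u)$ is the first $y$ whose cone contains $u$. This includes multinomial probit, in utility differences, and panel probit, where the cones are orthants. Random coefficients are allowed in both. The accept–reject integrand is $\varphi(v,z,\theta)=\mathbf 1\{Y(u(v,\xi,\theta))=y\}$.

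We impose the following condition.

**(M)** The functions $b$ and $B$ are affine in $\theta$. Their coefficients and $a$ are bounded. The eigenvalues of $BB^\top$ are bounded away from zero uniformly in $(x,\theta)$, and (R1) and (R3) hold.

Under (M), $f$ is a nondegenerate Gaussian orthant probability. It is bounded below, and its derivatives of every order in $(a,\theta)$ are bounded on the relevant range. In particular, (R2) holds.

An *accept–reject estimator with budget $R\ge1$* is an estimator as in Section 2.1 with

$$q_i(y,\theta)=\Gamma_i\Big(y,\,Y(u(v_{i,1},\xi_i,\theta)),\dots,Y(u(v_{i,R_i},\xi_i,\theta))\Big),\qquad\sum_{i=1}^nR_i\le nR. \tag{3.2}$$

The numbers $R_i$, the nodes $v_{i,j}$ and the functions $\Gamma_i$ need only be $\mathcal F_n$-measurable.

This class contains every MAL estimator (1.2), with $\log t=-\infty$ for $t\le0$. It also contains independent sampling, transformed or bias-corrected frequencies, and schemes that spend many nodes on few observations. Nodes that depend on $y_i$ are covered after multiplying $R$ by $|\mathcal Y|$.

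**Theorem 6.** *Assume (M). Then every accept–reject estimator with budget $R$ satisfies (2.4), with a constant that depends only on the model. If $\liminf R(n)/\sqrt n<\infty$, a sequence of such estimators is efficient at most on a set of parameters of Lebesgue measure zero.*

*Proof.* The value $Y(u)$ is determined by the signs of the $J|\mathcal Y|$ forms $\lambda u$, where $\lambda$ runs through the rows of the matrices $D_y$. For a fixed node and fixed $\xi_i$, each form is affine in $\theta$. Its sign can vary on $\mathcal B(\theta,\tau)$ only if the form is nonconstant and $\theta$ lies within $\tau$ of the hyperplane on which it vanishes. The set of such $\theta\in\Theta$ has measure at most $C\tau$, whatever the node.

Summing over forms and nodes gives $\int_\Theta N(\theta,\tau)\,d\theta\le CnR\tau$. Theorems 2 and 3 apply. ∎

Efficiency therefore requires a total cost $nR$ of larger order than $n^{3/2}$.

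## 4 A specific approximation algorithm

We now construct a rule of the form (1.2) that does not depend on the data or the parameter. It combines three known ideas: stratified sampling (Haber, 1966), a periodizing substitution, and a reweighting by the smoothed sampling error in the spirit of Delyon and Portier (2016).

Let $R=m^d$. For a general link function, take $m=\lfloor R(n)^{1/d}\rfloor$, which changes $R$ by a bounded factor. Divide $(0,1)^d$ into $R$ cubes $Q_j$ of side $1/m$, and draw independent uniform points $t_j\in Q_j$. Put

$$\psi(t)=\big(\tan\pi(t^{(l)}-\tfrac12)\big)_{l=1}^d,\qquad W(t)=\omega(\psi(t))\det\psi'(t).$$

With $K=\lfloor m^{1/(2d+4)}\rfloor$, define

$$\rho(t)=-\frac1R\sum_{j=1}^R\ \sum_{k\in\mathbb Z^d,\ 0<\|k\|_\infty\le K}\cos\big(2\pi k^\top(t-t_j)\big).$$

The nodes and weights are

$$v_j=\psi(t_j),\qquad w_j=R^{-1}W(t_j)\big(1+\rho(t_j)\big). \tag{4.1}$$

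The points are drawn once for each $m$ and then held fixed. We need one further condition on the model.

**(S)** Given $x$, the vector $a$ has a density $\varpi(a\mid x)$ on $\mathbb R^J$ whose derivatives in $a$ of each order, including order zero, are bounded uniformly in $x$.

Write $\eta_\theta=\tilde f(z,\theta)/f(z,\theta)-1$ and $\Delta=R^{-1}m^{-1/3}$. In the next lemma, which is proved in the Appendix, $E$ refers to $z\sim P_{\theta_0}$ with the rule fixed.

**Lemma 7.** *Assume (M) and (S). Almost surely, for all large $m$, the weights (4.1) are positive and the following bounds hold for all $\theta,\theta_0\in\Theta$ and $\varepsilon>0$:*

*(i) $\sup_z|\tilde f(z,\theta)-f(z,\theta)|\le R^{-1/2}m^{-1/3}$;*

*(ii) $E\sup_{\theta'\in\mathcal B(\theta,\varepsilon)}|\tilde f(z,\theta')-\tilde f(z,\theta)|^k\le C\varepsilon(\varepsilon+1/R)^{k-1}$ for $k=1,2$;*

*(iii) $|E\eta_\theta-E\eta_{\theta_0}|+|E\eta_\theta^2-E\eta_{\theta_0}^2|\le C\Delta(\|\theta-\theta_0\|+\Delta)$;*

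*(iv) $E(\eta_\theta-\eta_{\theta_0})^2\le C(\|\theta-\theta_0\|/R+R^{-3})$.*

**Theorem 8.** *Assume (M) and (S). For almost every realization of the rules (4.1), every $\theta_0\in\Theta$ and every choice $\hat\theta$ of the MAL estimator, the following hold.*

*(a) If $R(n)\ge n^{d/(2d+1)}$, then $\hat\theta-\theta_0=O_p(\delta_n)$.*

*(b) If $R(n)/\sqrt n\to\infty$ and $\theta_0$ is interior, then*

$$\sqrt n(\hat\theta-\theta_0)\to N(0,\mathcal I(\theta_0)^{-1})\quad\text{in distribution}.$$

*Proof.* We apply Theorem 5 with $q_n=\log\tilde f$, so that $\ell_\theta=\log(1+\eta_\theta)$. By Lemma 7(i), $\tilde f\ge\bar\delta/2$ for large $m$, and condition 5(iii) holds. Condition 5(i) follows from Lemma 7(ii).

Write $\log(1+\eta)=\eta-\eta^2/2+r(\eta)$, where $|r'(\eta)|\le2\eta^2$ for $|\eta|\le1/2$. By Lemma 7(i) and (ii),

$$E|r(\eta_\theta)-r(\eta_{\theta_0})|\le CR^{-1}m^{-2/3}\,E|\eta_\theta-\eta_{\theta_0}|\le C\Delta\|\theta-\theta_0\|.$$

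Together with Lemma 7(iii), this gives

$$|E(\ell_\theta-\ell_{\theta_0})|\le C\Delta(\|\theta-\theta_0\|+\Delta). \tag{4.2}$$

By (2.1) and (4.2),

$$E[q_n(z,\theta)-q_n(z,\theta_0)]\le-c\|\theta-\theta_0\|^2+C\Delta^2.$$

Under the assumption of (a), $\Delta^3=R^{-3-1/d}\le C/(nR)$, so $\Delta\le C\delta_n$. This verifies 5(ii) and proves (a).

Under the assumption of (b), $\Delta=o(n^{-1/2})$. Condition 5(iv) then follows from (4.2) and Lemma 7(iv). ∎

Under (M) and (S), Theorems 6 and 8 show that an efficient MAL estimator exists **if and only if $R(n)/\sqrt n\to\infty$**, whatever the dimension $d$. At $R\asymp\sqrt n$, root-$n$ consistency is possible, but efficiency on a set of positive measure is not.

## 5 Examples

**Example I: Multinomial probit.** Let $u=a+x\beta+Lv$, with outcome $0$ if $u\le0$ and otherwise the index of the largest coordinate. Here $\theta=(\beta,L)$ ranges over a set satisfying (R1), and $L$ is lower triangular with positive diagonal. Assume (S), bounded covariates, and that $E\,x^\top x$ is nonsingular.

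The probability of outcome $0$ is the $N(x\beta,LL^\top)$ distribution function at $-a$, which is analytic in $a$. Its values on an open set determine $(x\beta,LL^\top)$. Likewise, its derivative in a direction of $\theta$ vanishes on an open set only if the derivative of $(x\beta,LL^\top)$ vanishes. Hence (R3) holds. The threshold is thus $\sqrt n$ for any number of alternatives, with unknown covariance matrix.

**Example II: Binary probit with an explicit rule.** Let $y=\mathbf 1\{v\le t(\theta)\}$ with $t(\theta)=a+x^\top\theta$. This is the accept–reject integral in the experiment of GHOW. Assume (R1), bounded covariates, and that $E\,xx^\top$ is nonsingular. Assume also that the density of $t(\theta_0)$ given $x$ is uniformly bounded, and uniformly bounded away from zero on an interval $[-\tau_0,\tau_0]$.

For odd $R\ge3$, use equal weights $1/R$. Place $v_1$ below and $v_R$ above the range of $t$. For $2\le j\le R-1$, put

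$$\alpha_j=\log\frac j{j-1},\quad\beta_j=\log\frac{R-j+1}{R-j},\quad p_j=\frac{\beta_j}{\alpha_j+\beta_j},\quad v_j=\Phi^{-1}(p_j).$$

Then $(j-1)/R<p_j<j/R$, and one node equals zero. Adding up the jumps of $\log\tilde f$ gives

$$\log\tilde f(z,\theta)=\mathrm{const}(y)+\sum_{j=2}^{R-1}(\alpha_j+\beta_j)(y-p_j)\,\mathbf 1\{v_j\le t(\theta)\}.$$

This is a mixture of threshold scores in the sense of Schervish (1989). For $R=3$ it is the maximum score criterion of Manski (1975).

Each summand has its largest expectation at $\theta_0$. Writing $t_0=t(\theta_0)$, the loss in the $j$-th summand is

$$(\alpha_j+\beta_j)\,E\big[|\Phi(t_0)-p_j|\,\mathbf 1\{v_j\text{ lies between }t_0\text{ and }t(\theta)\}\big].$$

At least $cR$ nodes lie in $[-\tau_0/2,\tau_0/2]$. For each of them, $\alpha_j+\beta_j\ge1/R$, and the expectation is at least $cE(x^\top(\theta-\theta_0))^2$. This proves 5(ii).

Within the range of $t$, the jumps are at most $C/R$. The number of nodes crossed on a ball of radius $\varepsilon$ is at most $C(R\varepsilon+1)$ and has mean at most $CR\varepsilon$. This proves 5(i). So the MAL estimator attains $\delta_n$ for *every* sequence of odd $R\ge3$, including constant ones.

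Finally, $|\tilde f-f|\le1/R$, and both functions sum to one over $y$. Therefore $E\ell_\theta=O(\|\theta-\theta_0\|/R+R^{-2})$ and $E\ell_\theta^2=O(R^{-2})$. By Theorem 5, the estimator is efficient at interior $\theta_0$ when $R/\sqrt n\to\infty$.

Gauss–Hermite quadrature is much worse in this model. Its nodes are at least $cR^{-1/2}$ apart (Szegő, 1975, Section 6.31). Only $O(\sqrt R)$ of them lie in the range of $t$, and the others can be absorbed into $\Gamma_i$. By Theorem 6, efficiency on a set of positive measure requires $R/n\to\infty$.

**Example III: Small budgets in any dimension.** Assume only (M). Give each observation $R\ge2$ independent draws from $\omega$, and let $N_k(\theta)$ count those with simulated outcome $k$. Following the bias correction of Laffont et al. (1995), put

$$q_n(z,\theta)=\frac{2N_y(\theta)}R-\sum_{k\in\mathcal Y}\frac{N_k(\theta)(N_k(\theta)-1)}{R(R-1)}.$$

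Its expectation is a constant minus the second expectation in (2.1), so 5(ii) holds.

Changing one simulated outcome changes $q_n$ by at most $C/R$. Given $\xi$, the number of draws whose outcome varies on $\mathcal B(\theta,\varepsilon)$ is binomial. Its success probability is at most $C\varepsilon$, because such a draw satisfies $|\lambda u|\le C\varepsilon(1+\|v\|)$ for some row $\lambda$; see (A.1) below. This gives 5(i).

Hence $\delta_n$ is the optimal order of the error in the class (3.2) for all $R\ge2$ and all $d$.

## 6 Summary and conclusions

In regular probit-type models with bounded covariates, the best error that accept–reject estimators can achieve with $R\ge2$ nodes per observation has order $\max\{n^{-1/2},(nR)^{-1/3}\}$. Efficiency requires $R/\sqrt n\to\infty$. Given regressors with a smooth density, this growth is also sufficient under identical sampling, in every dimension. The savings that GHOW obtain for smooth integrands therefore stop, for indicator integrands, at a total cost of order $n^{3/2}$.

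The lower bounds concern the maximization of a sum of per-observation terms. They do not cover the method of simulated moments, which is root-$n$ consistent with one draw (McFadden, 1989; Pakes and Pollard, 1989). Nor do they cover smooth simulators or nodes chosen from a pilot estimate. For $d\ge2$ and $R<n^{d/(2d+1)}$, we have attained the bound only with the modified criterion of Example III. Whether the log-likelihood with a common rule can attain it there remains open.

## References

Ackerberg, D., Geweke, J. and Hahn, J. (2009). Comments on "Convergence properties of the likelihood of computed dynamic models". *Econometrica* 77, 2009–2017.

Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. *Combinatorica* 10, 115–136.

Armstrong, T., Gallant, A. R., Hong, H. and Li, H. (2015). The asymptotic distribution of estimators with overlapping simulation draws. Working paper.

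Beck, J. and Chen, W. W. L. (1987). *Irregularities of Distribution*. Cambridge University Press.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* 1, 19–42.

Delyon, B. and Portier, F. (2016). Integral approximation by kernel smoothing. *Bernoulli* 22, 2177–2208.

Goda, T., Kazashi, Y. and Tanaka, K. (2024). How sharp are error bounds? Lower bounds on quadrature worst-case errors for analytic functions. arXiv:2401.07196.

Griebel, M., Heiss, F., Oettershagen, J. and Weiser, C. (2019). Maximum approximated likelihood estimation. arXiv:1908.04110.

Haber, S. (1966). A modified Monte-Carlo quadrature. *Math. Comp.* 20, 361–368.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18, 191–219.

Kristensen, D. and Salanié, B. (2017). Higher-order properties of approximate estimators. *J. Econometrics* 198, 189–208.

Laffont, J.-J., Ossard, H. and Vuong, Q. (1995). Econometrics of first-price auctions. *Econometrica* 63, 953–980.

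Lee, D. and Song, K. (2015). Simulated maximum likelihood estimation for discrete choices using transformed simulated frequencies. *J. Econometrics* 187, 131–153.

Lee, L.-F. (1992). On efficiency of methods of simulated moments and maximum simulated likelihood estimation of discrete response models. *Econometric Theory* 8, 518–552.

Lee, L.-F. (1995). Asymptotic bias in simulated maximum likelihood estimation of discrete choice models. *Econometric Theory* 11, 437–483.

Lerman, S. and Manski, C. (1981). On the use of simulated frequencies to approximate choice probabilities. In *Structural Analysis of Discrete Data with Econometric Applications*. MIT Press.

Manski, C. (1975). Maximum score estimation of the stochastic utility model of choice. *J. Econometrics* 3, 205–228.

McFadden, D. (1989). A method of simulated moments for estimation of discrete response models without numerical integration. *Econometrica* 57, 995–1026.

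Ogden, H. (2017). On asymptotic validity of naive inference with an approximate likelihood. *Biometrika* 104, 153–164.

Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. *Econometrica* 57, 1027–1057.

Schervish, M. J. (1989). A general method for comparing probability assessors. *Ann. Statist.* 17, 1856–1879.

Seo, M. H. and Otsu, T. (2018). Local M-estimation with discontinuous criterion for dependent and limited observations. *Ann. Statist.* 46, 344–369.

Stringer, A. and Bilodeau, B. (2022). Fitting generalized linear mixed models using adaptive quadrature. arXiv:2202.07864.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

## A Appendix: Technical results

Put $\langle v\rangle=1+\|v\|_1$ and $\kappa=R^{-1/2}m^{-1/2}$. For a function $g$ on $\mathbb R^d$ or $\mathbb R^{2d}$, write

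$$g^\circ(t)=W(t)g(\psi(t))\quad\text{or}\quad g^\circ(t,t')=W(t)W(t')g(\psi(t),\psi(t')).$$

Let $\mathrm{Leb}$ be Lebesgue measure on the cube, and define

$$\nu_j=R^{-1}\delta_{t_j}-\mathrm{Leb}|_{Q_j},\qquad\nu=\sum_j\nu_j,\qquad\sigma=R^{-1}\sum_j\rho(t_j)\delta_{t_j},\qquad\nu^*=\nu+\sigma.$$

Then $\tilde f-f=\nu^*(\varphi^\circ)$.

For a random variable $X$ determined by the rule, write $X\prec a_m$ if $\|X\|_q\le C_{q,\varepsilon}m^\varepsilon a_m$ for all $q\ge2$ and $\varepsilon>0$. Such bounds can be multiplied, by Hölder's inequality. Uniform bounds can be averaged, by Minkowski's inequality, and they persist under maxima over polynomially many indices, by taking $q$ large. By the Borel–Cantelli lemma, $X\prec a_m$ implies that almost surely $|X|\le m^\varepsilon a_m$ for all large $m$.

A family of functions on $\mathbb R^d$ or $\mathbb R^{2d}$ is *tame* if, for a common constant $C$, each member $g$ has the following two properties. First, $|g(v)|\le C\langle v\rangle^C$. Second,

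$$|g(v)-g(v')|\le C(\langle v\rangle+\langle v'\rangle)^C\|v-v'\|$$

whenever the segment from $v$ to $v'$ avoids a set of at most $C$ hyperplanes, which may depend on $g$.

We also use an elementary Gaussian estimate. For unit vectors $\beta$, real $s$, $A\ge0$ and $\varepsilon>0$,

$$\int\langle v\rangle\,\mathbf 1\{|\beta^\top v-s|\le\varepsilon(A+\langle v\rangle)\}\,\omega(v)\,dv\le C\varepsilon(A+1). \tag{A.1}$$

Indeed, the shell $k\le\langle v\rangle<k+1$ contributes at most $C\varepsilon(A+k)k^de^{-ck^2}$.

The first bound in the next lemma is the usual stratified sampling estimate, cf. Beck and Chen (1987).

**Lemma 9.** *(a) Uniformly over tame families on $\mathbb R^d$ and $\mathbb R^{2d}$, respectively,*

$$\nu(g^\circ)\prec\kappa,\qquad\sum_{j\ne k}(\nu_j\otimes\nu_k)(g^\circ)\prec R^{-1}m^{-1/2}.$$

*(b) We have $\sup|\rho|\prec\kappa$. If $\mathcal G$ is a family of smooth functions whose derivatives of each order have a common polynomial bound, then $\sup_{g\in\mathcal G}|\nu^*(g^\circ)|\prec R^{-1}m^{-3/2}$.*

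*(c) The measure $\mu=\nu^*\otimes\nu^*-\sum_j\nu_j\otimes\nu_j$ satisfies $\mu(g^\circ)\prec R^{-1}m^{-1/2}$, uniformly over tame families.*

*Proof.* (a) For martingale differences $X_j$ and $q\ge2$, the inequalities of Burkholder (1973) and Minkowski give $\|\sum X_j\|_q^2\le C_q\sum\|X_j\|_q^2$. Let $o_j$ and $o_{jk}$ be the oscillations of a bounded function $G$ on $Q_j$ and $Q_j\times Q_k$. The variables $\nu_j(G)$ are independent and centered. For $j\ne k$, the variable $(\nu_j\otimes\nu_k)(G)$ is centered in each of $t_j$ and $t_k$ separately. We apply the inequality once in the first case, and twice to each of the sums over $j<k$ and $j>k$ in the second. This gives

$$\|\nu(G)\|_q\le\frac{C_q}R\Big(\sum_jo_j^2\Big)^{1/2},\qquad\Big\|\sum_{j\ne k}(\nu_j\otimes\nu_k)(G)\Big\|_q\le\frac{C_q}{R^2}\Big(\sum_{j,k}o_{jk}^2\Big)^{1/2}. \tag{A.2}$$

Call a cell *central* if it contains a point with $\|\psi\|_\infty\le\log m$. On the other cells, $g^\circ$ is smaller than any power of $1/m$. The image of a central cell is a box of diameter $O(m^{-1}\log^2m)$ on which $\langle v\rangle=O(\log m)$.

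The map $\psi$ sends Lebesgue measure to a product of Cauchy laws, under which a slab of width $w$ has measure $O(w)$. Hence only a fraction $O(m^{-1}\log^2m)$ of all cells are central and have an image that meets an exceptional hyperplane. On these cells $g^\circ$ is bounded. On the remaining central cells its oscillation is $O(m^{-1}\log^Cm)$. The same argument applies in dimension $2d$. Inserting these bounds in (A.2) proves (a).

(b) Let $e_k(t)=\exp(2\pi\mathrm ik^\top t)$ and $X=\sup_{k\ne0}|\nu(e_k)|/\|k\|$. For $\|k\|\le R^2$ use (A.2), and otherwise use $|\nu(e_k)|\le1$. This gives $X\prec R^{-1/2}m^{-1}$.

The norm $\|G\|_*=\sum_k(1+\|k\|)|\hat G(k)|$ is submultiplicative, and $|\nu(G)|\le X\|G\|_*$ because $\nu(1)=0$. Moreover,

$$\sup|\rho|\le\|\rho\|_*\le CK^{d+2}X\prec\kappa.$$

For $g\in\mathcal G$, the function $G=g^\circ$ and all its derivatives vanish at the boundary of the cube. So $G$ is smooth and periodic, with derivatives of each order bounded uniformly in $g$. Let $P_KG$ be its Fourier sum over $\|k\|_\infty\le K$. Since $\int\rho G=-\nu(P_KG)$, we have

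$$\nu^*(G)=\nu(G-P_KG)+\nu(\rho G).$$

The first term is $O(K^{-N})$ for every $N$. The second is at most $CX\|\rho\|_*\prec R^{-1}m^{-3/2}$.

(c) We have

$$\mu=\sum_{j\ne k}\nu_j\otimes\nu_k+\sigma\otimes\nu+\nu\otimes\sigma+\sigma\otimes\sigma.$$

The first term is covered by (a), and the last contributes $\prec\kappa^2$ by (b). Next,

$$|(\sigma\otimes\nu)(g^\circ)|\le\sup|\rho|\,\max_j|\nu(g^\circ(t_j,\cdot))|.$$

Almost all sections $W(t)g(\psi(t),\cdot)$ belong to one tame family. Conditionally on $t_j$, the proof of (a) bounds the sum over the cells $k\ne j$, while cell $j$ contributes $O(1/R)=O(\kappa)$. Hence this term is $\prec\kappa^2=R^{-1}m^{-1}$. The remaining term is symmetric. ∎

**Proof of Lemma 7.** By Lemma 9(b), almost surely $|\rho|\le1/2$ for all large $m$. Thus $0<w_j\le2W(t_j)/R$.

*(i)* The function $\varphi(\cdot,z,\theta)$ lies between $\mathbf 1\{Fv<\alpha\}$ and $\mathbf 1\{Fv\le\alpha\}$, where $F=D_yB$ and $\alpha=-D_y(a+b)$. These pairs range over a bounded set, in which the rows of $F$ have norms bounded away from zero. Choose an $R^{-2}$-net of this set, of polynomial size.

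On the images of the central cells, $\varphi$ lies between the two indicators $\mathbf 1\{F'v\le\alpha'\pm R^{-1}\mathbf 1\}$ belonging to a nearest net point $(F',\alpha')$. These indicators form a tame family, and their Gaussian integrals differ by $O(1/R)$. Lemma 9(a) and (b) give $\sup_{z,\theta}|\nu^*(\varphi^\circ)|\prec\kappa$, which implies (i).

*(ii)* For a unit vector $\beta$, let

$$g_{\beta,\varepsilon}(v,v')=\langle v\rangle\langle v'\rangle\,\mathbf 1\{|\beta^\top(v-v')|\le\varepsilon(\langle v\rangle+\langle v'\rangle)\}.$$

We first show that, almost surely for large $m$,

$$\sum_{j,k}w_jw_k\,g_{\beta,\varepsilon}(v_j,v_k)\le C(\varepsilon+1/R)\quad\text{for all }\beta\text{ and }\varepsilon>0. \tag{A.3}$$

The bound is trivial for $\varepsilon\ge1$. Otherwise we may restrict $\beta$ and $\varepsilon$ to nets of mesh $1/R$, at the price of increasing $\varepsilon$ by at most $2/R$.

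The left side of (A.3) is at most $4(\mathrm{Leb}+\nu)^{\otimes2}(g_{\beta,\varepsilon}^\circ)$. By (A.1), the three terms that contain $\mathrm{Leb}$ are $O(\varepsilon)$. The diagonal part of $\nu\otimes\nu$ contributes $O(1/R)$. The functions $g_{\beta,\varepsilon}$ are tame, so by Lemma 9(a) the off-diagonal part is eventually at most $1/R$ on the whole net. This proves (A.3).

The simulated outcome at $v_j$ can vary on $\mathcal B(\theta,\varepsilon)$ only if $|\lambda u(v_j,\xi,\theta)|\le C\varepsilon\langle v_j\rangle$ for some row $\lambda$ of some $D_y$. Call this event $A_{\lambda,j}$. The supremum in (ii) is at most $\sum_\lambda\sum_jw_j\mathbf 1_{A_{\lambda,j}}$.

Given $x$, the variable $\lambda a$ has a bounded density, so $P(A_{\lambda,j}\mid x)\le C\varepsilon\langle v_j\rangle$. This settles the first moment. If $A_{\lambda,j}$ and $A_{\lambda,k}$ both occur, then

$$|\lambda B(v_j-v_k)|\le C\varepsilon(\langle v_j\rangle+\langle v_k\rangle).$$

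With $\beta^\top=\lambda B/\|\lambda B\|$, we obtain $P(A_{\lambda,j}\cap A_{\lambda,k}\mid x)\le C\varepsilon\,g_{\beta,C\varepsilon}(v_j,v_k)$. The second moment bound now follows from (A.3).

*(iii) and (iv).* Abbreviate $f_\theta=f(z,\theta)$. For fixed $(y,x)$, put $s_\theta(v)=D_y(b(x,\theta)+B(x,\theta)v)$. For each $v$ and almost every $a$, we have $\varphi=\mathbf 1\{D_ya\le-s_\theta(v)\}$. Fubini's theorem gives $E\eta_\theta=\nu^*(g_\theta^\circ)$, where

$$g_\theta(v)=\sum_yE_x\int_{\{D_ya\le-s_\theta(v)\}}\frac{f_{\theta_0}}{f_\theta}\,\varpi(a\mid x)\,da.$$

By (M) and (S), the components of $\nabla_\theta g_\theta$ form a smooth family as in Lemma 9(b). Therefore, eventually,

$$|E\eta_\theta-E\eta_{\theta_0}|\le\Delta\|\theta-\theta_0\|.$$

For the second moments, let $\vartheta=(\theta,\theta',\theta_0)\in\Theta^3$ and define

$$\Psi_\vartheta(s)=\int_{\{D_ya\le-s\}}\frac{f_{\theta_0}}{f_\theta f_{\theta'}}\,\varpi(a\mid x)\,da,\qquad h_\vartheta(v,v')=\Psi_\vartheta\big(s_\theta(v)\vee s_{\theta'}(v')\big),$$

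where $\vee$ is the componentwise maximum. The derivatives of $\Psi$ in $(s,\vartheta)$ are bounded uniformly in $(y,x)$. By Fubini's theorem, $E\eta_\theta\eta_{\theta'}=V_0(\vartheta)+V_1(\vartheta)$, with

$$V_0(\vartheta)=\sum_yE_x\sum_j(\nu_j\otimes\nu_j)(h_\vartheta^\circ),\qquad V_1(\vartheta)=\sum_yE_x\,\mu(h_\vartheta^\circ).$$

Along a segment in $\Theta^3$, the increment of $h_\vartheta$ is the integral of its one-sided derivative $\dot h_\vartheta$ in the unit direction of the segment. These derivatives form a tame family. Their jumps lie on the $J$ hyperplanes where a coordinate of $s_\theta(v)$ equals the corresponding coordinate of $s_{\theta'}(v')$. Lemma 9(c) and Minkowski's inequality give

$$V_1(\vartheta)-V_1(\vartheta')\prec R^{-1}m^{-1/2}\|\vartheta-\vartheta'\|.$$

Once $|\rho|\le1/2$, the function $V_1$ is also Lipschitz with a constant independent of $m$. Using all pairs from an $R^{-3}$-net, we conclude that, almost surely for large $m$,

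$$|V_1(\vartheta)-V_1(\vartheta')|\le\Delta\|\vartheta-\vartheta'\|+CR^{-3}\quad\text{for all }\vartheta,\vartheta'. \tag{A.4}$$

The functions $\dot h_\vartheta^\circ$ are uniformly bounded, and each $\nu_j\otimes\nu_j$ has total variation at most $4/R^2$. So $V_0$ is Lipschitz with constant $C/R$. Now write

$$E(\eta_\theta-\eta_{\theta_0})^2=E(\eta_\theta^2-\eta_\theta\eta_{\theta_0})+E(\eta_{\theta_0}^2-\eta_\theta\eta_{\theta_0}).$$

Both terms are increments of $V_0+V_1$, which proves (iv).

For (iii), we move along a segment on which $\theta=\theta'$. Each coordinate of $s_\theta(v)\vee s_\theta(v')$ then has a one-sided derivative equal to the corresponding coordinate of $\dot s_\theta(v)$ or of $\dot s_\theta(v')$. These differ by at most $C\|v-v'\|$. Hence $\dot h_\vartheta^\circ$ has oscillation $O(m^{-1}\log^Cm)$ on each $Q_j\times Q_j$. Since $\nu_j\otimes\nu_j$ annihilates constants, for large $m$

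$$|V_0(\theta,\theta,\theta_0)-V_0(\theta_0,\theta_0,\theta_0)|\le\Delta\|\theta-\theta_0\|.$$

Combining this with (A.4) and $R^{-3}\le\Delta^2$ proves (iii). ∎
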